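# Overfitted Cox regression can beat the oracle that knows the base hazard rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $p$ of covariates is comparable to the number $n$ of samples, Cox regression returns a distorted cumulative hazard. We ask whether the direction of the association vector would be estimated better with the true cumulative hazard. For Gaussian covariates we prove that it can be estimated worse. We first treat $\log n\ll n-p\ll n$, with fewer than $2(n-p)$ censored samples (by a fixed factor), not concentrated at the earliest times. Here we find the leading behaviour of the bias, the noise and the logarithm of the Breslow estimator, including logarithmic factors and constants. In this regime, without censoring, Cox regression is strictly more accurate than every equivariant estimator that knows the base hazard rate, at every fixed signal strength. For weak signals its squared error is at least 25% smaller. We then treat small $p/n$ and weak signals, for studies with a fixed end date and otherwise general covariate-independent censoring. There the winner is decided by three moments of the observed event times. For exponential censoring and long follow-up, Cox regression beats the correctly specified parametric fit if the censored fraction is below $\sqrt2-1$, and loses if it is above.

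## 1. Introduction

Cox regression [1] estimates associations between covariates and event times without specifying the base hazard rate. For fixed $p$ the price of this freedom is well understood. A correctly specified parametric fit is asymptotically at least as accurate, and in general more so [2, 3, 4].

When $\zeta=p/n$ stays positive, Cox regression overfits. The replica analysis of Coolen et al [5] describes the inflation of the association parameters and the distortion of the cumulative hazard, which it approximates by a power of the true one. Massa, Mozeika and Coolen [6] included censoring, solved the replica symmetric (RS) equation for the hazard numerically, and proposed an algorithm to recover the true cumulative hazard $\Lambda_0$. Zhang, Zhou and Ye [7] derived limiting equations by Gaussian comparison, assuming convergence of certain risk-set processes. Massa [8] proved the RS equations of a penalized piecewise exponential model.

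The algorithm of [6] suggests a further step. Having recovered $\Lambda_0$, should one insert it in the likelihood and fit the associations again? We study the most favourable version of this proposal, in which an oracle supplies $\Lambda_0$ without error. Our results, all for Gaussian covariates, are the following.

(i) We solve Cox regression near saturation, that is as $\zeta\to1$ with light censoring. The functional order parameter of [6] reduces to the minimizer of an explicit convex functional.

(ii) In this regime Cox regression beats every equivariant oracle, unless the number of censored samples exceeds an explicit threshold. This holds for every linear transformation model with non-Gaussian errors of bounded density and finite variance, even when the hazards are not proportional.

(iii) For weak signals the advantage over the parametric fit is already present at order $\zeta^2$, and we determine which censoring distributions reverse it.

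Several ingredients have precedents. Bean et al [9] showed that Maximum Likelihood (ML) is not the best M-estimator in the proportional regime. All M-estimators lie in the class that is beaten in (ii). The inequality behind (ii) is that of Chernoff and Savage [10], and we use the argument of Gastwirth and Wolff [11]. Our limiting functional is a nonparametric form of the Box–Cox criterion [12]. That Gaussian covariates protect the direction of a misspecified fit is classical [13]. The factor $\sqrt{2\log(n/k)}$ below is familiar from sparse recovery [14], and our main probabilistic tool is Gaussian min-max comparison [15, 16]. To our knowledge, neither the saturation laws nor the reversal of the classical efficiency ordering has been obtained before.

Section 2 fixes notation. Section 3 states the saturation laws, and Section 4 compares them with the oracle. Section 5 treats small $\zeta$, and Section 6 discusses what remains open. The longer proofs are in the Appendices.

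## 2. Definitions

The covariate vectors $z_1,\dots,z_n\in\mathbb R^p$ are independent $N(0,A)$, with $A$ positive definite. They form the rows of the matrix $Z$. The signal strength $S=(\beta_0\cdot A\beta_0)^{1/2}>0$ is fixed, and $y_i=\beta_0\cdot z_i/S$. The event times obey

$$X_i:=H(T_i)=-Sy_i+\varepsilon_i .\tag{1}$$

Here $H:(0,\infty)\to\mathbb R$ is an increasing bijection. The $\varepsilon_i$ are i.i.d., independent of $Z$, with a bounded density and variance $\sigma^2<\infty$. The Cox model is the case where $H=\log\Lambda_0$ and $e^{\varepsilon}$ is standard exponential, so that $\sigma^2=\pi^2/6$. We write $F$ and $f$ for the distribution function and density of $X$, and $\Phi$ for the standard normal distribution function.

The censoring times $C_i$ are i.i.d. and independent of $(Z,\varepsilon)$. Their law may depend on $n$. We observe $t_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i<C_i\}$, and label the samples by increasing $t_i$. Let $\mathsf E$ and $\mathsf C$ be the sets of events and of censored samples, and let $m=|\mathsf C|$. The Cox estimator $\hat\beta$ minimizes $\ell(Z\beta)$, where

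$$\ell(h)=\sum_{i\in\mathsf E}(g_i-h_i),\qquad g_i=\log\sum_{j\ge i}e^{h_j}.\tag{2}$$

The Breslow estimator is $\hat\Lambda(t)=\sum_{i\in\mathsf E,\,t_i\le t}e^{-g_i}$, evaluated at $h=Z\hat\beta$.

As in [6], an estimator $\beta$ has a bias factor $\kappa$ and a noise amplitude $v$:

$$w=\beta_0\cdot A\beta/S,\qquad \kappa=w/S,\qquad v^2=\beta\cdot A\beta-w^2 .$$

We compare estimators through

$$\mathcal R=v^2/\kappa^2=\|A^{1/2}(\beta/\kappa-\beta_0)\|^2 .$$

This is the squared error after exact de-biasing. It also equals $S^2$ times the squared tangent of the angle between $A^{1/2}\beta$ and $A^{1/2}\beta_0$, so it cannot be improved by rescaling $\beta$. We abbreviate "with probability tending to one as $n\to\infty$" to "whp".

## 3. Typical behaviour of the Cox estimator near saturation

Put

$$k=n-1-p,\qquad k_*=k-\frac m2,\qquad B=\sqrt{2\log(n/k)},\qquad s=B\sqrt{n/k_*}.$$

Fix $\theta\in(0,1)$. We call a sequence of designs *$\eta$-saturated* if $k/\log n\to\infty$, $k\le\eta^2n$, and the following hold whp:

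- $m\le2(1-\theta)k$;
- at most $\eta k$ samples are censored before the $\lceil k/\eta\rceil$-th event.

This covers fixed $\zeta$ close to one as well as $n-p=o(n)$. In the Cox model, end-of-study censoring and the uniform censoring of [6] satisfy the second condition whenever they satisfy the first and $k/n$ is small enough.

Let $\mu(u)=\mathbb E[y\mid F(X)=u]$. Since $(y,X)$ has a joint density, $\|\mu\|<1$ in $L^2(0,1)$. For nondecreasing $\chi\in L^2(0,1)$ with mean zero, define

$$c(\chi)=-\int_0^1\chi\mu,\qquad \rho(\chi)=\sqrt{\|\chi\|^2-c(\chi)^2},\qquad J(\chi)=\rho(\chi)-\int_0^1\log\chi' .\tag{3}$$

Gaussian integration by parts gives $\int_0^u\mu=Sf(F^{-1}(u))$, and hence

$$c(\chi)=S\int_0^1 f(F^{-1}(u))\,d\chi(u).\tag{4}$$

Appendix B.1 shows that $J$ has a unique minimizer $\psi$, which is continuous and has $\rho(\psi)=1$. By (4), $c(\psi)>0$. We set

$$\sigma_*=S/c(\psi).$$

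**Theorem 1.** *Fix model (1), $\theta$ and $t>0$. For every $\delta>0$ there is $\eta>0$ such that, for every $\eta$-saturated sequence, whp the Cox estimator exists, is unique, and satisfies*

$$\Big|\frac{k_*v}{Bn}-1\Big|\le\delta,\qquad \Big|\frac{\sigma_*\kappa}{s}-1\Big|\le\delta,\qquad \Big|\frac{\log\hat\Lambda(t)}{s}-\psi\big(F(H(t))\big)\Big|\le\delta,\qquad \Big|\frac{k_*\mathcal R}{n}-\sigma_*^2\Big|\le\delta .$$

The proof is in Appendix B. Without censoring, as $\zeta\to1$, the theorem reads

$$v\sim\frac{\sqrt{2|\log(1-\zeta)|}}{1-\zeta},\qquad \kappa\sim\frac1{\sigma_*}\sqrt{\frac{2|\log(1-\zeta)|}{1-\zeta}},\qquad \mathcal R\sim\frac{\sigma_*^2}{1-\zeta}.$$

The leading noise amplitude depends neither on the signal nor on the error law. Censoring enters only through $k_*$, so each censored sample costs half a residual degree of freedom.

The two terms of $J$ have a simple meaning. The partial likelihood rewards risk scores that decrease steeply along the observed order, which gives $-\int\log\chi'$. The scores must also satisfy $k$ linear constraints. An asymptotically cheapest way to meet these is to lower the scores of about $k$ events by large amounts, which costs $\rho(\chi)$.

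## 4. Comparison with estimators that know the base hazard rate

### 4.1. The constant $\sigma_*$

**Proposition 2.** *One has $\sigma_*\le\sigma$, strictly unless $\varepsilon$ is Gaussian. In the Cox model,*

$$\lim_{S\to0}\sigma_*^2=\Big(-\int_{\mathbb R}\Phi\log\Phi\Big)^{-2}\approx1.226,\qquad\text{whereas}\quad\sigma^2\approx1.645 .$$

*Proof.* Write $\chi_0=\Phi^{-1}$, $c=c(\psi)$ and $c_0=c(\chi_0)$. Jensen's inequality and integration by parts give, for every admissible $\chi$,

$$\int\log\chi'-\int\log\chi_0'\le\log\int\frac{d\chi}{\chi_0'}=\log\int\chi\chi_0 .\tag{5}$$

Since $J(\psi)\le J(\chi_0/\rho(\chi_0))$, it follows that $\int\psi\chi_0\ge(1-c_0^2)^{-1/2}$. As $\|\psi\|^2=1+c^2$ and $\|\chi_0\|=1$, we obtain

$$c^2\ge\frac{c_0^2}{1-c_0^2},\qquad\|\psi-\chi_0\|\le c.\tag{6}$$

Let $\Theta=F^{-1}\circ\Phi$ and $\gamma\sim N(0,1)$. By (4) and the inequalities of Jensen and Cauchy–Schwarz,

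$$c_0=S\,\mathbb E\frac1{\Theta'(\gamma)}\ge\frac{S}{\mathbb E\Theta'(\gamma)}=\frac S{\mathbb E[\gamma\Theta(\gamma)]}\ge\frac S{\sqrt{S^2+\sigma^2}} .$$

Equality requires $\Theta$ to be affine. Then $X$ is Gaussian, and so is $\varepsilon$. Together with (6) this proves the first claim.

In the Cox model, $\|\mu\|^2/S^2$ is the Fisher information of $X$, which is at most that of $\varepsilon$, namely 1. So (6) gives $|c-c_0|\le Sc$. Also $f(F^{-1}(u))\le\min(u,1-u)^{1/2}$, and $f(F^{-1}(u))\to-(1-u)\log(1-u)$ as $S\to0$. Dominated convergence in (4) gives $c_0/S\to-\int\Phi\log\Phi$. ∎

If $\psi\circ F$ were affine, $\rho(\psi)=1$ would force $\sigma_*=\sigma$. In the Cox model the limiting Breslow curve is therefore never a power of $\Lambda_0$. By (6), for weak signals $\psi$ approaches the normal quantile function.

### 4.2. A lower bound for all equivariant oracles

An *equivariant oracle* knows $H$ and the law of $\varepsilon$, and sees the **uncensored** vector $X=-Z\beta_0+\varepsilon$. It returns a measurable estimator $\tilde\beta$ with

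$$\tilde\beta(Z,X-Z\beta)=\tilde\beta(Z,X)+\beta,\qquad\tilde\beta(ZY,X)=Y^{-1}\tilde\beta(Z,X)$$

for all vectors $\beta$ and invertible matrices $Y$. Examples are ML with known $\Lambda_0$, with or without a free intercept, and every uniquely defined regression M-estimator based on $H(T)$.

**Theorem 3.** *Fix model (1). For every $\delta>0$ there is $\eta>0$ such that, if $k\to\infty$ and $k\le\eta^2n$, every sequence of equivariant oracles has $k\mathcal R/n\ge\sigma^2-\delta$ whp. Least squares with an intercept has $k\mathcal R/n\le\sigma^2+\delta$ whp.*

*Proof.* We may take $A=I$. The error is $e=\tilde\beta-\beta_0=\tilde\beta(Z,\varepsilon)$. Condition on the column space of $Z$, and let $\varepsilon^\perp$ be the projection of $\varepsilon$ on its orthogonal complement, of dimension $k+1$. By equivariance, the residual $\hat\varepsilon=\varepsilon+Ze$ is a function of $\varepsilon^\perp$ alone.

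Let $0<\delta_1<\sigma/3$. Partition $\mathbb R$ into finitely many intervals of positive probability, and let $\bar\varepsilon_i$ be the conditional mean of $\varepsilon_i$ given its interval. Choose the partition so that $\mathbb E(\varepsilon_i-\bar\varepsilon_i)^2<\delta_1^2$. Then $\operatorname{Var}\bar\varepsilon_i>(\sigma-\delta_1)^2$. For any fixed $a\in\mathbb R^n$, clipping $a$ to the range of $\bar\varepsilon_i$ and applying Hoeffding's inequality gives

$$\mathbb P\big(\|\bar\varepsilon-a\|\le(\sigma-2\delta_1)\sqrt n\big)\le \exp(-c_1n),$$

with $c_1>0$ independent of $a$.

We use a theorem of Rudelson and Vershynin [17]. If a random vector has independent coordinates with densities at most $K$, then every $d$-dimensional orthogonal projection of it has density at most $(C_0K)^d$, with $C_0$ absolute. Given $\bar\varepsilon$, the density of $\varepsilon^\perp$ is therefore at most $C^{k+1}$. Moreover $\|\varepsilon^\perp\|\le C\sqrt n$ whp. Integrating over this ball,

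$$\mathbb P\big(\|\bar\varepsilon-\hat\varepsilon\|\le(\sigma-2\delta_1)\sqrt n\big)\le o(1)+(C'n/k)^{(k+1)/2}\exp(-c_1n).$$

The right side tends to zero if $\eta$ is small. Hence $\|Ze\|\ge(\sigma-3\delta_1)\sqrt n$ whp.

The vector $Ze$ depends on $Z$ only through its column space. By the Wishart argument of Lemma A1, $\|e\|^2=\|Ze\|^2/\chi^2_{k+2}$, and $e$ has a uniformly distributed direction. Thus

$$\mathcal R^{-1/2}=(1+o_P(1))\|e\|^{-1}+O_P(n^{-1/2}).$$

Since $k\to\infty$, the lower bound follows. For least squares, apply the same identities to the centred design, where $\|Ze\|^2\le n\sigma^2(1+o_P(1))$. ∎

Theorems 1 and 3 and Proposition 2 give the following.

**Corollary 4.** *Let $\varepsilon$ be non-Gaussian, so that $1-\sigma_*^2/\sigma^2>0$. Fix $\delta>0$, and consider an $\eta$-saturated sequence with $\eta$ small enough.*

- *If $m/(2k)\le1-\sigma_*^2/\sigma^2-\delta$ whp, then Cox regression on the censored data has whp a smaller $\mathcal R$ than any given sequence of equivariant oracles on the uncensored data.*
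- *If $m/(2k)\ge1-\sigma_*^2/\sigma^2+\delta$ whp, then the least squares oracle is better whp.*

In particular, in the uncensored Cox model with any fixed $S>0$, refitting with the true $\Lambda_0$ is harmful for all $\zeta$ sufficiently close to one. For weak signals $\sigma_*^2/\sigma^2\approx0.745$, and the threshold is $m\approx0.51k$.

There is no conflict with decision theory, since the oracle could run Cox regression itself. The Cox estimator escapes Theorem 3 because it violates the first equivariance condition. It adapts the transformation of the event times to the data.

## 5. Weak overfitting: the impact of censoring

We now allow a fixed fraction of censored samples. Assume the Cox model and a fixed censoring law with $C\le t_{\max}$ and $\mathbb P(C=t_{\max})>0$, where $0<t_{\max}<\infty$. The oracle now sees the censored data and maximizes the full likelihood over $\beta$ and $\Lambda\in\{\lambda\Lambda_0:\lambda>0\}$. We may rescale time so that $\Lambda_0(t)=t$. The oracle is then exponential regression with an intercept.

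At $S=0$, let $q$ be the probability of an event. Let $\nu_1,\nu_2,\nu_3$ be the mean, variance and third central moment of $\Lambda_0(T)$ given $\Delta=1$.

**Theorem 5.** *For sufficiently small $S>0$ and $p/n\to\zeta>0$ sufficiently small, both estimators exist whp and their errors converge in probability to constants. These satisfy*

$$\frac{\mathcal R_{\rm oracle}}{\mathcal R_{\rm Cox}}=1+\zeta^2\Big[\frac{\Gamma}{q^2}+O(S+\zeta)\Big],\qquad\Gamma=\nu_1^2-3\nu_2-\nu_2^2+2\nu_3 .$$

For censoring that is exponential on the scale $\Lambda_0$, one has $(\nu_1,\nu_2,\nu_3)\to(q,q^2,2q^3)$ as $t_{\max}\to\infty$. Then $\Gamma/q^2\to4q-q^2-2$. This limit equals 1 without censoring. It changes sign at the censored fraction $1-q=\sqrt2-1\approx41\%$.

*Proof.* Let $(t,\Delta,y)$ follow the model, and let $\gamma\sim N(0,1)$ be independent. Define $\xi$ implicitly, together with four short-hands, by

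$$\xi=wy+v\gamma+bM,\quad R=\Lambda(t)e^\xi,\quad M=\Delta-R,\quad D=\frac R{1+bR},\quad M_0=\Delta-te^{Sy}.$$

With $b$ denoting the parameter $u^2$ of [6], the RS equations become, after Gaussian integration by parts,

$$\zeta=b\,\mathbb ED,\qquad v^2=b\,\frac{\mathbb EM^2}{\mathbb ED},\qquad\kappa=\frac{\mathbb E[MM_0]}{\mathbb ED},\qquad\Lambda'(x)=\frac{\mathbb E[e^{Sy}\mid t\ge x]}{\mathbb E[e^\xi\mid t\ge x]}.\tag{7}$$

For the oracle the last equation is replaced by $\Lambda'=\mathbb E\Delta/\mathbb E[te^\xi]$. In both cases $\mathbb EM=0$.

*Existence of a solution.* Put $b=\vartheta^2$, $v=a\vartheta$ and $w=\kappa S$. Regard the last three equations as equations for $(\Lambda',a,\kappa)\in L^\infty[0,t_{\max}]\times\mathbb R^2$ near $(1,1,1)$. They are smooth in the unknowns and in $(\vartheta,S)$, because all derivatives of the integrands have bounds of the form $Ce^{C(|y|+|\gamma|)}$.

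At $\vartheta=S=0$ we have $\xi=0$, so the linearization is triangular and invertible. The implicit function theorem gives a smooth solution. By local uniqueness it is even in $\vartheta$ and equals $(1,1,1)$ at $\vartheta=0$. The first equation of (7) then attains every small $\zeta>0$. Appendix C proves that the actual estimators converge to this solution.

*Expansion.* Write $R_0=te^{Sy}$, and for the moment let $q=\mathbb E\Delta=\mathbb EM_0^2$ at the given $S$. Let a bar denote the average over $\gamma$, and let $\Pi$ be the projection orthogonal to $M_0$ in $L^2$. By (7), $\mathcal R=\zeta\,\mathbb EM^2/(\mathbb E[MM_0])^2$, so

$$1-\frac{\zeta}{q\mathcal R}=\frac{\mathbb E(\Pi M)^2}{\mathbb EM^2}.$$

The Hermite expansion in $\gamma$ gives

$$\mathbb E(\Pi M)^2=\mathbb E(\Pi\bar M)^2+v^2\,\mathbb E\bar D^2+\tfrac12b^2\,\mathbb ER_0^2+O(b^3).$$

Write $\bar R=R_0+bW+O(b^2)$. Then $\mathbb EW=0$, $\Pi\bar M=-b\,\Pi W+O(b^2)$ and $\bar D=\bar R-bR_0^2+O(b^2)$. Also $v^2/\mathbb EM^2=\zeta/(\mathbb ED)^2$ and $b=\zeta/q+O(\zeta^2)$. Up to $O(\zeta^3)$, the only part of $1-\zeta/(q\mathcal R)$ that differs between the two estimators is therefore $\zeta^2\mathcal Q(W)/q^3$, where

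$$\mathcal Q(W)=\mathbb EW^2-(\mathbb E[WM_0])^2/q+2\,\mathbb E[R_0W].$$

By smoothness we may evaluate this at $S=0$, at the cost of $O(S)$. There $\bar R=\Lambda(t)(1+b/2+bM_0)+O(b^2)$ and $\mathbb E[M_0\mid t\ge x]=-x$. For Cox regression (7) gives $\Lambda'(x)=1-b/2+bx+O(b^2)$. For the oracle the constant $\Lambda'$ is fixed by $\mathbb EW=0$. Hence

$$W_{\rm Cox}=\tfrac12t^2+tM_0,\qquad W_{\rm oracle}=W_{\rm Cox}+d,\qquad d=\nu_1t-\tfrac12t^2 .$$

The identity $\mathbb Et^{j+1}=(j+1)\,\mathbb E[\Delta t^j]$ yields

$$\mathbb E[W_{\rm Cox}M_0]=q\nu_1,\qquad\mathbb E[dM_0]=q\nu_2,$$
$$\mathbb E[d^2+2dW_{\rm Cox}]=2q(\nu_3+\nu_1\nu_2),\qquad2\,\mathbb E[td]=q(\nu_1^2-3\nu_2).$$

So $\mathcal Q(W_{\rm oracle})-\mathcal Q(W_{\rm Cox})=q\Gamma$, which proves the theorem. ∎

## 6. Conclusion

The distortion of the Breslow estimator is an error if the aim is to know $\Lambda_0$, but it can help in estimating the direction of $\beta_0$. We have shown this near $\zeta=1$ for every fixed signal strength, and near $\zeta=0$ for weak signals. In both regimes we found how much censoring removes the advantage. A corrected hazard should therefore not be fed back into the likelihood automatically.

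We have not proved a comparison at intermediate $\zeta$. The two limits suggest that, for weak signals without censoring, Cox regression wins at every $\zeta\in(0,1)$. The error terms in our proof of Theorem 1 decay only logarithmically in $n/k$, so we make no claim about its accuracy at moderate sizes. Non-Gaussian covariates also remain open.

## Appendix A. Reduction to a random subspace

By a linear change of covariates we take $A=I$ and $Z=(y,Z_2)$. Here $Z_2$ is a standard Gaussian matrix independent of $(y,t,\Delta)$. Let $\tilde y$ be the centred version of $y$, and let $P$ be the projection on $\{\mathbf 1,y\}^\perp$. For $n$-vectors we write $(a,a')=\langle a,a'\rangle/n$ and $|a|=\|a\|/\sqrt n$. An index set used as a subscript sets the other coordinates to zero.

The loss $\ell$ is invariant under adding constants. The centred score vectors form the space

$$\mathcal V=\{h\perp\mathbf 1:\ Ph\in\mathcal W\},\qquad\mathcal W=\operatorname{range}(PZ_2).$$

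The subspace $\mathcal W$ is uniformly distributed, with codimension $k$ in the range of $P$. If the set of minimizers of $\ell$ on $\mathcal V$ is nonempty and bounded, it is a single point. Indeed it is convex, and an analytic function that is constant on a segment is constant on the whole line.

**Lemma A1.** *Let $h\in\mathcal V$ be a function of $(y,t,\Delta,\mathcal W)$. The corresponding $\beta$ has $v^2=\|Ph\|^2/\chi^2_{k+1}$ and $w=(h,\tilde y)/|\tilde y|^2+O_P(v/\sqrt n)$. The mean of $Z\beta$ is $O_P((|w|+v)/\sqrt n)$.*

*Proof.* Write $\beta=(w,\beta_2)$ and $PZ_2=UY$, where $U$ is an orthonormal basis chosen as a function of $\mathcal W$. Given $\mathcal W$, the law of the square matrix $Y$ is invariant under left and right rotations. Hence $YY^T$ is Wishart of dimension $p-1$ with $n-2$ degrees of freedom. So $\beta_2=Y^{-1}U^TPh$ has a uniform direction and squared length $\|Ph\|^2/\chi^2_{n-p}$. The other claims follow because the components of $Z_2$ along $\mathbf 1$ and $\tilde y$ are independent of $PZ_2$. ∎

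Let $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^k$ be standard Gaussian vectors, independent of each other and of the data. Put

$$\mathcal G=\{h\perp\mathbf 1:\ \langle\gamma,Ph\rangle\ge\|\gamma'\|\,\|Ph\|\}.$$

**Lemma A2.** *Let $\mathcal K\subset\mathbf 1^\perp$ depend only on $(y,t,\Delta)$. If $\mathcal K$ is compact or open, then $\mathbb P(\mathcal K\cap\mathcal V\ne\emptyset)\le2\,\mathbb P(\mathcal K\cap\mathcal G\ne\emptyset)$. If it is compact and convex, then $\mathbb P(\mathcal K\cap\mathcal V=\emptyset)\le2\,\mathbb P(\mathcal K\cap\mathcal G=\emptyset)$.*

*Proof.* Realize $\mathcal V$ as the kernel of $\mathbf GP$ in $\mathbf 1^\perp$, with $\mathbf G$ a standard Gaussian $k\times n$ matrix. For compact $\mathcal K$ put

$$\phi_1=\min_{\mathcal K}\|\mathbf GPh\|,\qquad\phi_2=\min_{\mathcal K}\big(\|\gamma'\|\|Ph\|-\langle\gamma,Ph\rangle\big)^+ .$$

The Gaussian min-max theorem [15, 16] states that $\mathbb P(\phi_1<x)\le2\mathbb P(\phi_2\le x)$. For convex $\mathcal K$ it also gives $\mathbb P(\phi_1>x)\le2\mathbb P(\phi_2\ge x)$. Let $x\downarrow0$. Open sets are increasing unions of compact sets. ∎

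## Appendix B. Proof of Theorem 1

### B.1. The variational problem

We use two facts about admissible $\chi$. First, partition $[a,1-a]$ into intervals $U$, and let $\Delta_U\chi$ be the increments of $\chi$. Then

$$\sum_U|U|\log\frac{\Delta_U\chi}{|U|}\ \ge\ \int_a^{1-a}\log\chi',\quad\text{with convergence as the mesh tends to }0.\tag{B1}$$

The inequality is Jensen's. For the convergence, the difference quotients tend to $\chi'$ almost everywhere and are bounded in $L^1$. The positive parts of their logarithms are thus uniformly integrable, and Fatou's lemma handles the negative parts.

Second,

$$\|\log^+\chi'\|\le\log(e+\|\chi\|)+C.\tag{B2}$$

Indeed, with $\omega=u(1-u)$ we have $\int\omega\chi'\le\|\chi\|$ and $\log^+\chi'\le\log(e+\omega\chi')-\log\omega$, and $\log^2(e+\cdot)$ is concave on $[0,\infty)$.

The functional $\rho$ is a Hilbert norm equivalent to $\|\cdot\|$. By (5), minimizing sequences for $J$ are bounded in $L^2$. By Helly's theorem a subsequence converges almost everywhere and weakly. Along it $\rho$ is lower semicontinuous, and by (B1) and (B2) so is $-\int\log\chi'$. A minimizer $\psi$ therefore exists.

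Optimizing over its scale gives $\rho(\psi)=1$. The midpoint of two distinct minimizers would have $\rho<1$ and a smaller value of $J$. So $\psi$ is unique.

Suppose $\psi$ had a jump of size $j$ at $u$, and spread the jump linearly over $[u,u+a]$. Since $\psi$ and $\mu$ are locally bounded, this changes $\rho$ by $O(a)$. By Jensen's inequality it raises $\int\log\psi'$ by at least $a\log(1+j/\int_u^{u+a}\psi')$, which is much larger than $a$ as $a\to0$. Hence $\psi$ is continuous.

Finally, interpolate $\psi$ linearly on a fine uniform grid, use slope 1 in the two end cells, and centre. These functions converge to $\psi$ in $L^2$. By (B1), their values of $J$ tend to $J(\psi)$.

### B.2. An inequality for all score vectors

From now on $\eta'$ denotes deterministic quantities that tend to zero with $\eta$. We identify $n$-vectors with step functions on $(0,1)$. Whp,

$$\frac1n\sum_i\tilde y_i^4\le4,\qquad\big||\tilde y|-1\big|+\sup_u\Big|\int_0^u(\tilde y-\mu)\Big|+\Big|\frac{\#\{i:t_i\le t\}}n-F(H(t))\Big|\le\eta'.\tag{B3}$$

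For the ordering by $T_i$ this is the law of large numbers. Censoring changes each initial segment of the ordering in at most $2m\le4\eta^2n$ samples.

Put $\alpha=\sqrt{k/k_*}\in[1,\theta^{-1/2}]$, $K=\sqrt B$, $\tau=\log(n/s)$ and $L=\lceil k/\eta\rceil$. Let $\mathsf I$ contain all samples except those censored before the $L$-th event. For $h\perp\mathbf 1$ define

$$r=h/s,\qquad G=(g-\tau)/s,\qquad x=g-h-\tau,\qquad\Omega=\frac1n\sum_{i\in\mathsf E}(x_i-K)^+,\qquad Q=|x^-_{\mathsf I}|.$$

Then $G=r+x/s$ is decreasing, and $\ell(h)=(n-m)\tau+\sum_{\mathsf E}x_i$.

**Lemma B1.** *Whp every $h\in\mathcal V$ satisfies*

$$\alpha|Pr|-\sqrt{\alpha^2-1}\,|r_{\mathsf C}|\le\eta'|r|+(1+1/B)\,\Omega+2(K+Q)/B.\tag{B4}$$

*Proof.* By Lemma A2 it suffices to prove this for $\mathcal G$. We construct a vector $d=d^{(1)}+d^{(2)}$ with nonpositive partial sums and zero total. Such a vector has $\langle d,g-\tau\rangle\le0$, since $g$ is decreasing.

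On $\mathsf E$, let $\gamma^B$ be $\gamma$ clipped to $[-B,B]$, and set to zero at the first and last $j=\lceil\sqrt k\rceil$ events. We have $\mathbb E[(|\gamma_i|-B)^+]^2\le2k/(nB^3)$, and the fourth moment is $O(k/n)$. Hence $\|\gamma_{\mathsf E}-\gamma^B\|^2\le\eta'k$ whp.

Let $\hat\gamma$ be the least squares nonincreasing fit to $\gamma^B$ on $\mathsf E$. Its entries are the slopes of the least concave majorant of the partial sums. Its $i$-th entry is at most the largest initial average of $\gamma^B$ of length at least $i$. By Doob's inequality on dyadic blocks, this maximum has second moment at most $16/\max(i,j)$. A symmetric lower bound holds from the other end. Thus $\|\hat\gamma\|^2=O_P(\log n)=o_P(k)$ and $\|\hat\gamma\|_\infty=o_P(1)$. Put $d^{(1)}=\gamma^B-\hat\gamma$.

Let $d^{(2)}_i=\gamma_i^+$ for $i\in\mathsf C\cap\mathsf I$. The sum of these entries is at most $k$ whp. Subtract this sum in equal parts from the first $L$ events, and let $d^{(2)}$ vanish elsewhere. The subtracted part has entries at most $\eta$ and squared norm at most $\eta k$.

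Whp we now have

$$P\gamma=d-\gamma^-_{\mathsf C}+a,\qquad\|a\|\le\eta'\sqrt k,\qquad\|\gamma_{\mathsf C}^-\|^2\le m/2+\eta'k,\qquad\|d\|\le2\sqrt n .$$

Moreover $d$ is supported on $\mathsf I$, nonnegative on $\mathsf C$, and bounded by $B+1$ on $\mathsf E$. Splitting $x=(x-K)^++x\wedge K$ gives

$$\langle d,h\rangle\le-\langle d,x\rangle\le(B+1)n\Omega+2n(K+Q).$$

Insert these bounds in $\|\gamma'\|\|Ph\|\le\langle P\gamma,h\rangle$ and divide by $Bn=s\sqrt{nk_*}$. Since $\|\gamma'\|^2/k\to1$ in probability and $m/(2k_*)=\alpha^2-1$, this gives (B4). ∎

### B.3. A trial vector

**Lemma B2.** *For every $\delta>0$ and small enough $\eta$, whp some $h\in\mathcal V$ has $n^{-1}\sum_{\mathsf E}x_i\le J(\psi)+3\delta$.*

*Proof.* Take a piecewise linear $\chi$ with positive slopes and $J(\chi)\le J(\psi)+\delta$. Extend it linearly beyond 1, and write $\rho=\rho(\chi)$ and $\chi_i=\chi(i/n)$. For the vector $-s\chi$,

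$$x_i\le\log\Big(\frac sn+\int_0^\infty e^{-s[\chi(i/n+u/s)-\chi(i/n)]}\,du\Big).$$

The right side is bounded. As $s\to\infty$ and $s/n\to0$ it tends to $-\log\chi'(i/n)$, uniformly away from the knots. So this vector has $n^{-1}\sum_{\mathsf E}x_i\le-\int\log\chi'+\delta$ for small $\eta$ and large $n$.

For $a\ge0$ we have $\ell(-s\chi-a)\le\ell(-s\chi)+\sum_{\mathsf E}a_i$, since lowering scores lowers $g$. Let $\mathcal K$ consist of the centred versions of $-s\chi-a$ with $0\le a_i\le n^3$ and $\sum_{\mathsf E}a_i\le n(\rho+\delta)$. This set is compact and convex. By Lemma A2 it suffices to find a point of $\mathcal K\cap\mathcal G$ whp.

Put $a_i=n(\rho+\delta)/k$ at the $k$ events with the smallest $\gamma_i$, and $a_i=0$ at the other events. These $\gamma_i$ are below $1-B$ whp, because $(n-m)\Phi(1-B)\ge2k$ for small $\eta$. On $\mathsf C$ put $a_i=\rho Bn\gamma_i^-/k_*$.

The terms $\langle\gamma,sP\chi\rangle$ and $\langle\gamma-P\gamma,a\rangle$ are $O_P(Bn/\sqrt k)$. So whp

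$$\frac{\langle\gamma,Ph\rangle}{Bn}\ge\rho+\delta+\rho(\alpha^2-1)-\eta'=\alpha^2\rho+\delta-\eta'.$$

By (B3), $|P\chi|\le\rho+\eta'$ and $|(P\chi)_{\mathsf C}|\le\eta'$. Also $|a_{\mathsf E}|/s\le(\rho+\delta)/B$ and $|a_{\mathsf C}|^2/s^2=\rho^2(\alpha^2-1)+o_P(1)$. Hence $|Pr|\le\alpha\rho+\eta'$, and $\|\gamma'\|\|Ph\|/(Bn)\le\alpha^2\rho+\eta'$ whp. For small $\eta$ this gives $h\in\mathcal G$. ∎

### B.4. Identification of the limit

**Lemma B3.** *Consider a deterministic sequence of data sets with $n\to\infty$ and $\eta\to0$, obeying (B3) and the counting conditions of Section 3. Let $h\perp\mathbf 1$ satisfy (B4) and $n^{-1}\sum_{\mathsf E}x_i\le J(\psi)+o(1)$. Then $(r,\tilde y)\to c(\psi)$, $|Pr|-\alpha\to0$, and $G\to-\psi$ locally uniformly on $(0,1)$.*

*Proof.* We may pass to subsequences freely.

*Step 1: bounds on $\Omega$ and $Q$.* For $i<n$ we have $e^{h_i-g_i}=1-e^{g_{i+1}-g_i}\le g_i-g_{i+1}$. That is,

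$$e^{-x_i}\le n(G_i-G_{i+1}).\tag{B5}$$

Let $n_i$ count the events among the first $i$ samples, and put $\omega_i=n_i(n-i)/n^2$. By (B5),

$$\frac1n\sum_{i<n}\omega_ie^{-x_i}\le\frac1{n^2}\sum_{i\in\mathsf E}\sum_{j>i}(G_i-G_j)\le\frac1n\sum_{\mathsf E}G_i^++\frac2n\sum_{\mathsf I}G_i^-\le3|r|+\frac{\Omega+K+2Q}s .$$

The middle step uses that $G^-$ is nondecreasing and that $\mathsf I$ contains the upper half of the indices.

On $\mathsf E$ the $n_i$ are distinct positive integers, and on $\mathsf C\cap\mathsf I$ we have $n_i\ge i/2$. Hence $n^{-1}\sum_{i\in\mathsf I,\,i<n}\log^2\omega_i\le C$. The last entry $x_n=-\tau=O(\log n)$ contributes $o(1)$ to $Q$. The argument for (B2) now gives

$$Q\le\log(e+1+3|r|+\Omega+2Q)+C.$$

The hypothesis on $\sum_{\mathsf E}x_i$ gives $\Omega\le C+Q$. Together,

$$\Omega+Q\le C\log(2+|r|).\tag{B6}$$

*Step 2: compactness.* Put $N=\max(1,|r|)$. By (B6), $m/n\to0$ and $K/s\to0$, we have $(G-r)/N\to0$ in measure. The monotone functions $G/N$ are therefore locally bounded. By Helly's theorem $G/N\to-\chi$ at the continuity points of some nondecreasing $\chi$.

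As $r/N$ is bounded in $L^2$, it converges to $-\chi$ in $L^{4/3}$, and $\chi$ is admissible. By (B3), $\tilde y\to\mu$ weakly in $L^4$. Hence $(r,\tilde y)/N\to c(\chi)$.

Let $|r_{\mathsf E}|/N\to a_1$ and $|r_{\mathsf C}|/N\to a_2$, and let $\alpha$ converge. Fatou's lemma gives $a_1\ge\|\chi\|$. Thus

$$\rho_\infty^2:=a_1^2-c(\chi)^2\ge\max\big\{\rho(\chi)^2,\ (1-\|\mu\|^2)a_1^2\big\}.$$

The left side of (B4), divided by $N$, tends to

$$\alpha\sqrt{\rho_\infty^2+a_2^2}-\sqrt{\alpha^2-1}\,a_2\ \ge\ \rho_\infty.\tag{B7}$$

This is the Cauchy–Schwarz inequality, with equality only if $a_2=\sqrt{\alpha^2-1}\,\rho_\infty$.

Suppose $N\to\infty$. By (B6) the right side of (B4), divided by $N$, tends to zero. Then $a_1=a_2=0$, which contradicts $a_1^2+a_2^2=1$. So $|r|$, $\Omega$ and $Q$ are bounded, and we repeat this step with $N=1$. By (B4), $\liminf\Omega$ is at least the left side of (B7).

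*Step 3: the logarithmic term.* Partition $[a,1-a]$ at continuity points of $\chi$. On each interval $U$, Jensen's inequality, (B5) and $e^{-(x\wedge K)}\le e^{-x}+e^{-K}$ give

$$\liminf\frac1n\sum_{i\in\mathsf E,\ i/n\in U}x_i\wedge K\ge-|U|\log\frac{\Delta_U\chi}{|U|}.$$

The remaining events contribute at least $-\sqrt{2a}\,Q-o(1)$. Refine the partition and let $a\to0$. By (B1) and (B2), $\liminf n^{-1}\sum_{\mathsf E}x_i\wedge K\ge-\int\log\chi'$.

Adding $\Omega$, we conclude that

$$J(\psi)\ge\rho_\infty-\int\log\chi'\ge J(\chi).$$

Hence $\chi=\psi$, $\rho_\infty=1$, and (B7) is an equality. It follows that $|Pr|^2\to1+a_2^2=\alpha^2$. The convergence of $G$ is locally uniform because $\psi$ is continuous. ∎

*Proof of Theorem 1.* In the setting of Lemma B3, the Breslow estimator computed from $h$ is $(s/n)\sum_{i\in\mathsf E,\,t_i\le t}e^{-sG_i}$. Since $s\to\infty$, its logarithm divided by $s$ tends to $\psi(F(H(t)))$.

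Fix a tolerance. Arguing by contradiction with Lemma B3, we find $\delta_1>0$ such that the following holds for small $\eta$ and large $n$, whenever the counting conditions, (B3) and (B4) hold. For every $h\in\mathcal V$ with $n^{-1}\sum_{\mathsf E}x_i\le J(\psi)+\delta_1$, the quantities $(r,\tilde y)$, $|Pr|-\alpha$ and the scaled log Breslow estimator lie within the tolerance of their limits.

This sublevel set is therefore bounded, and by Lemma B2 it is nonempty whp. So the minimizer exists and is unique. By Lemma A1, up to arbitrarily small relative errors,

$$v^2=ns^2\alpha^2/k=(Bn/k_*)^2,\qquad\kappa=s\,c(\psi)/S=s/\sigma_* .$$

Centring the scores changes $\log\hat\Lambda$ only by $O_P(s/\sqrt k)$. The formula for $\mathcal R=v^2/\kappa^2$ follows. ∎

## Appendix C. Validity of the RS solution used in Section 5

This is a standard Gaussian comparison argument (compare [7, 8, 16]), included to make Theorem 5 unconditional. After its intercept is eliminated, the oracle minimizes (2) with every $g_i$ replaced by $\log\sum_jt_je^{h_j}$. We treat both losses at once. Let $\pi_i^h$ be the probability vector $\nabla g_i(h)$, and put $\bar\ell=(\ell-|\mathsf E|\log n)/n$.

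Define $\xi_i$ and $M_i$ from the solution of (7), using the entries $\gamma_i$ of the vector in Appendix A. Equations (7) give $\mathbb EM=\mathbb E[yM]=0$ and $b\,\mathbb E[\gamma M]=-\zeta v$. Hence, in probability,

$$|P\xi-v\gamma-bM|\to0,\quad|P\xi|^2\to(1-\zeta)v^2,\quad(\gamma,P\xi)\to(1-\zeta)v,\quad(M,\xi)\to0 .$$

Every risk set contains $\mathsf T=\{j:t_j=t_{\max}\}$, which holds a positive fraction of the samples. The law of large numbers, applied uniformly to the risk-set sums, and the last equation of (7) give $|\nabla\ell(\xi)+M|\to0$. Likewise $\bar\ell(\xi+a\gamma)$ has a deterministic limit that is continuous in $a$. Call its value at $a=0$ $\ell_\star$.

For $a>0$, the centred version of $\xi+a\gamma$ lies in $\mathcal G$ whp. By Lemma A2, for every $\delta>0$ the space $\mathcal V$ whp meets

$$\mathcal K=\{h\perp\mathbf 1:\ |h|\le(\mathbb E\xi^2)^{1/2}+1,\ \bar\ell(h)\le\ell_\star+\delta\}.$$

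Uniformly over $h\in\mathcal K\cap\mathcal G$,

$$\bar\ell(h)-\bar\ell(\xi)=\frac1n\sum_{i\in\mathsf E}\mathrm{KL}(\pi_i^\xi\,\|\,\pi_i^h)-(M,Ph)+o_P(1),$$
$$-b\,(M,Ph)=v(\gamma,Ph)-(P\xi,Ph)+o_P(1)\ge|P\xi||Ph|-(P\xi,Ph)+o_P(1).$$

So whp both the Kullback–Leibler term and $|P\xi||Ph|-(P\xi,Ph)$ are $O(\delta)$. The second bound shows that $h-\xi$ is within $O(\sqrt\delta)$, in the norm $|\cdot|$, of a bounded linear combination $a_0+a_1y+a_2\xi$.

The weights $\pi_i^\xi(\mathsf T)$ are bounded below. The first bound, the chain rule for relative entropy and Pinsker's inequality therefore show that, as $\delta\to0$, the vector $h-\xi$ is close in measure to a constant on $\mathsf T$. The limiting law of $(y,\xi)$ on $\mathsf T$ has a density, so $a_1,a_2\to0$.

Thus whp, on $\mathcal K\cap\mathcal G$, the pair $((h,\tilde y),|Ph|)$ is arbitrarily close to $(w,v\sqrt{1-\zeta})$ when $\delta$ is small. Applying Lemma A2 to the compact subset of $\mathcal K$ where this fails, the same holds on $\mathcal K\cap\mathcal V$.

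Since $\mathbb E\xi^2=w^2+(1-\zeta)v^2$, the norm constraint in $\mathcal K$ is inactive there. By convexity the global minimizer on $\mathcal V$ exists, lies in $\mathcal K$, and is unique. Lemma A1 shows that its overlap and noise amplitude converge to $w$ and $v$. ∎
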